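# Sharp Bounds for Data-Dependent Polya Tree Priors in the Proportional Hazards Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Ghosh (2018) derived a marginal likelihood for the Cox model that uses the spacings of the observations. It comes from a Polya tree that is split at the observed times and centred at a fixed guess $G$. We determine how well this likelihood can perform, assuming bounded covariates, no ties, and a guessed hazard at most a constant multiple of the true one. For nonrandom prior weights, the posterior is consistent in all such models if and only if the average share $\rho_n$ of the prior tends to zero. It satisfies the efficient Bernstein–von Mises theorem in all of them if and only if $\sqrt n\rho_n\to0$. The proposed quadratic weights give $\rho_n\to1$ and can reverse the sign of a treatment effect. No hyperprior giving such weights positive probability restores consistency. We then suppose that the error of the guessed log hazard is of order $n^{-1/2}$ and lies in a known bounded convex class that restricts only its magnitude. For Huber's criterion of over- and undershoot probabilities, we obtain the exact local asymptotic minimax bound over all estimators. The same likelihood attains it with a different choice of weights.

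*Key words:* Spacings; Cox model; Posterior inconsistency; Minimax lower bound

## 1 Introduction

In the proportional hazards (PH) model of Cox (1972), a subject with covariate vector $x$ has cumulative hazard

$$\Lambda(t\mid x)=\Lambda_0(t)\exp(x^T\beta).\tag{1.1}$$

The partial likelihood for $\beta$ sees the observation times only through their order. Huang and Ghosh (2018) proposed to use their spacings as well. They placed a Polya tree prior, centred at a guess $G$, on the baseline distribution. Splitting the tree at the observed times, as in Muliere and Walker (1997), gave them a closed-form marginal likelihood with one prior weight $\sigma_k$ for each spacing. They took weights of order $k^2$ to ensure continuity, and reported simulations suggesting consistency.

A simple example shows that the choice of weights matters. Consider a randomized trial without censoring in which treatment halves the hazard, and suppose that $G$ understates the baseline hazard by a factor of four. We shall see that, with weights of order $k^2$, the posterior of the hazard ratio converges to $2$ instead of $1/2$.

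We therefore ask what can be achieved with other weights, and what can be achieved by any method. For nonrandom weights, the first question is governed by

$$\rho_n=\frac1n\sum_{k=1}^n\frac{\sigma_k}{\sigma_k+n-k+1}.\tag{1.2}$$

We show that $\rho_n$ is the order of the displacement from Cox's estimator that a wrong guess can cause, provided it is of larger order than $(\log n)/n$. For the second question we assume that the guess is accurate to order $n^{-1/2}$, and we find an exact minimax bound for one-sided error probabilities. For every bounded convex restriction on the magnitude of the error of the guess, this bound is attained within the family of Huang and Ghosh. In the simplest case the optimal weights decrease linearly in $k$.

Several earlier results are related. Kalbfleisch (1978) showed, for a fixed sample, that a gamma process prior leads from the partial likelihood to a parametric likelihood as its precision increases. Hjort (1990) developed the beta process analysis of (1.1). Kim (2006) and Castillo (2012) proved Bernstein–von Mises theorems for neutral to the right and Gaussian priors. Their priors do not depend on the data, and their theorems do not apply here. Neath (2003) noted the objection to the data-dependent partition, and Ma and Bruni (2025) justified splits at sample medians by a partial likelihood in density estimation. Linero (2026) showed that a hyperprior on the precision of a Dirichlet process can cause inconsistency, because the absence of ties favours a large precision. The same mechanism is one ingredient of our Theorem 3.

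Cox's estimator is efficient when the baseline is unrestricted (Begun, Hall, Huang and Wellner, 1983). Jullum and Hjort (2019) compared it with parametric fits, and Sasieni (1993) studied robust modifications on infinitesimal neighbourhoods. Our criterion is that of Huber (1968) and Rieder (1980). The reduction to a hardest pair of parameters follows Donoho (1994), and Armstrong and Kolesár (2021) used it for locally misspecified moment conditions. Classes that restrict only magnitudes are familiar from Donoho, Liu and MacGibbon (1990). What is new in Theorem 4 is the solution for the baseline hazard and, chiefly, its attainment by the Polya tree likelihood.

Section 2 recalls the likelihood and lists our conditions. The results are in Section 3, a two-sample example is worked out in Section 4, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Polya Trees Split at the Data

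The data are $(t_k,\delta_k,x_k)$, with $t_1<\dots<t_n$, $x_k\in\mathbb R^p$, and $\delta_k=1$ for a failure. Set $t_0=\delta_0=0$. Let $G$ have a positive density on $(0,\infty)$ and cumulative hazard $H$, and write

$$\Delta_k=H(t_k)-H(t_{k-1}),\qquad r_k=e^{-\Delta_k},\qquad m_k=n-k+1 .$$

At level $k$ the tree splits $[t_{k-1},\infty)$ at $t_k$. The conditional probability of $[t_k,\infty)$ has the Beta$(\sigma_kr_k,\sigma_k(1-r_k))$ distribution. Every other cell is split into halves of equal $G$-measure, with a symmetric beta variable. Define

$$S_k(\beta)=\sum_{j\ge k}e^{x_j^T\beta},\qquad \bar x_k(\beta)=\frac{\sum_{j\ge k}x_je^{x_j^T\beta}}{S_k(\beta)},\qquad w_k(\beta)=\frac{\sigma_k}{\sigma_k+S_k(\beta)},\qquad \omega_k=\frac{\sigma_k}{\sigma_k+m_k}.$$

The likelihood in equation (3.4) of Huang and Ghosh (2018) is

$$L(\beta)=\prod_{k=1}^ne^{\delta_kx_k^T\beta}\,\frac{\Gamma(\sigma_kr_k+S_k(\beta))}{\Gamma(\sigma_k+S_k(\beta)+\delta_{k-1})}.\tag{2.1}$$

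Zero weights are allowed in (2.1). When positive weights are themselves given a prior, we need the full expression (3.1) of that paper. Up to a factor free of $\beta$ and $\sigma$, it equals

$$L(\beta,\sigma)=L(\beta)\prod_{k=1}^n\sigma_k^{\delta_{k-1}}\frac{\Gamma(\sigma_k)}{\Gamma(\sigma_kr_k)}.\tag{2.2}$$

Let $\ell=\log L$, let $\hat\beta$ be any maximizer of $\ell$, and let $\hat\beta_C$ be Cox's estimator. The prior density of $\beta$ is bounded, continuous and positive on $\mathbb R^p$. The posterior is denoted by $\Pi$.

For a generic subject with at-risk indicator $Y(t)$, and the true coefficient $\beta_0$, put

$$s^{(j)}(t)=E\{Y(t)x^{\otimes j}e^{x^T\beta_0}\},\qquad \bar x(t)=\frac{s^{(1)}(t)}{s^{(0)}(t)},\qquad d\mu=s^{(0)}d\Lambda_0,\qquad I=\int\Big\{\frac{s^{(2)}}{s^{(0)}}-\bar x\bar x^T\Big\}d\mu .$$

We use the following conditions, in which $K$ is a finite constant.

**(C1)** The subjects are independent and identically distributed, with $|x|\le K$. Model (1.1) holds with an absolutely continuous $\Lambda_0$. The censoring time is positive, possibly infinite, has no finite atoms, and is independent of the failure time given $x$.

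**(C2)** $dH\le K\,d\Lambda_0$.

**(C3)** $I$ is positive definite.

Our counterexamples use the **two-arm model**. Here $x$ is Bernoulli$(1/2)$, there is no censoring, $\beta_0\le0$, and $\Lambda_0=H/\theta$ for a constant $\theta\in(0,1)$. This model satisfies (C1)–(C3). The guess has the correct shape, and $\theta$ may be arbitrarily close to one.

## 3 Bounds for the Proportional Hazards Model

### 3.1 Marginal Likelihood with Nonrandom Weights

**Theorem 1:** Let the weights $\sigma_k\ge0$ be nonrandom, possibly depending on $n$.

(a) Assume (C1)–(C3). If $\rho_n\to0$, the posterior is consistent and

$$\hat\beta-\hat\beta_C=O_p(\rho_n+n^{-1}\log n).$$

If $\sqrt n\rho_n\to0$, then

$$\|\Pi-N(\hat\beta_C,I^{-1}/n)\|_{TV}\to0\quad\text{in probability}.\tag{3.1}$$

(b) In the two-arm model there is a $c=c(\beta_0,\theta)>0$ with the following property. If $n\rho_n/\log n\to\infty$, then with probability tending to one,

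$$\ell'(\beta)\ge cn\rho_n\quad\text{for all }\beta\le\hat\beta_C+c\rho_n.\tag{3.2}$$

In particular, every maximizer of $\ell$ exceeds $\hat\beta_C+c\rho_n$.

(c) Assume (C1)–(C3) and $\Lambda_0=H$. If $\sigma_k$ is nondecreasing in $k$ and $\rho_n\to0$, then $\hat\beta-\hat\beta_C=o_p(n^{-1/2})$.

**Corollary 1:** For nonrandom weights, the posterior is consistent in every model satisfying (C1)–(C3) if and only if $\rho_n\to0$. Conclusion (3.1) holds in every such model if and only if $\sqrt n\rho_n\to0$.

For example, let $\sigma_k=c_0k^\gamma$ with $\gamma\ge0$. Then $\rho_n\asymp n^{\gamma-1}\log n$ for $\gamma<1$, while $\rho_n$ stays away from zero for $\gamma\ge1$. Thus the thresholds are $\gamma<1$ for consistency and $\gamma<1/2$ for (3.1). By part (c), nondecreasing weights that guarantee consistency bring no first-order gain over the partial likelihood, even when the guess is exactly right.

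### 3.2 Effect of the Continuity Requirement

The usual sufficient condition for a Polya tree to select absolutely continuous distributions is that the reciprocals of its level parameters be summable (Kraft, 1964; Lavine, 1992). Imposing this condition on the $\sigma_k$ makes the analysis parametric.

**Theorem 2:** Assume (C1)–(C3). Let the weights, which may be random, satisfy $\rho_n\to1$ in probability. This holds for every fixed sequence with $\sum_k1/\sigma_k<\infty$. Then $\hat\beta$, the posterior and the posterior mean converge in probability to the unique maximizer $\beta^*$ of

$$\Psi(\beta)=E\{\delta x^T\beta-e^{x^T\beta}H(t)\},\tag{3.3}$$

where $(t,\delta,x)$ is a generic observation. In the two-arm model, $\beta^*=\beta_0+\log(1/\theta)$.

The function $\Psi$ is the expected log likelihood of the model whose baseline is exactly $G$. For a binary covariate it gives $e^{\beta^*}=E(x\delta)/E\{xH(t)\}$, so the outcomes in the control arm play no part in the limit. Taking $e^{\beta_0}=1/2$ and $\theta=1/4$ gives the example of Section 1.

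**Remark:** Huang and Ghosh (2018) ask both for parameters $c_0m^2$ at level $m$ and for the splitting ratios $r_k$. We read this as $\sigma_k\propto k^2$. Theorem 2 also covers the reading $\sigma_k\propto k^2G([t_{k-1},\infty))$, since $\omega_k\to1$ uniformly on $\epsilon n\le k\le(1-\epsilon)n$, in probability, for each $\epsilon>0$. Continuity itself does not require large $\sigma_k$. These are finitely many parameters, and one may keep $c_0m^2$ at all other nodes without changing (2.1).

### 3.3 Full Bayesian Analysis of the Weights

One might hope that the data would lower the weights when the guess is wrong. Give $(\sigma_1,\dots,\sigma_n)$ a hyperprior $\nu_n$ on $(0,\infty)^n$, independent of $\beta$, and use the likelihood (2.2).

**Theorem 3:** Suppose that

$$\liminf_{n\to\infty}\frac1n\log\int\prod_{k=1}^n\omega_k\,d\nu_n>-\infty.\tag{3.4}$$

Then in every two-arm model there is an $\eta>0$ such that $\Pi(|\beta-\beta_0|\le\eta)\to0$ in probability.

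No independence or monotonicity of the weights is assumed. Since $\prod_k\omega_k\ge\exp(-n\sum_k1/\sigma_k)$, condition (3.4) holds for every fixed prior on sequences that gives positive probability to $\{\sum_k1/\sigma_k<\infty\}$. It holds, for instance, for $\sigma_k=c_0k^\gamma$ under any proper prior on $(c_0,\gamma)$ with $P(\gamma>1)>0$.

### 3.4 The Best Possible Use of Spacings

We now suppose that the accuracy of the guess is known. Fix a model satisfying (C1)–(C3) with $\Lambda_0=H$. Let $\mathcal H$ be a nonempty, convex, uniformly bounded class of measurable functions. Assume that $\mathcal H$ is *solid*: if $h\in\mathcal H$ and $h_1$ is measurable with $|h_1|\le|h|$, then $h_1\in\mathcal H$. Pointwise bands are examples, as are their intersections with weighted $L^q$ balls, $q\ge1$.

Let $P_{n,u,h}$ be the law of the sample when

$$\beta=\beta_0+u/\sqrt n,\qquad d\Lambda_0=e^{h/\sqrt n}\,dH,\qquad h\in\mathcal H,$$

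with the law of the covariates and censoring unchanged. Fix a target $z^T\beta$, $z\ne0$, and a tolerance $\tau>0$. The risk of an estimator $T_n$ is

$$\mathcal R_{n,B}(T_n)=\sup_{|u|\le B,\ h\in\mathcal H}\ \max_{\pm}\ P_{n,u,h}\{\pm\sqrt n(T_n-z^T\beta)\ge\tau\}.$$

Define

$$Q(b,h)=b^TIb+\int(b^T\bar x-h)^2d\mu,\qquad d^2=\inf\{Q(b,h):z^Tb=\tau,\ h\in\mathcal H\}.\tag{3.5}$$

Let $(b^*,h^*)$ attain this infimum, with $h^*$ in the $L^2(\mu)$ closure of $\mathcal H$, and put $f=b^{*T}\bar x$. Solidity forces $h^*$ to lie between $0$ and $f$. Hence $h^*=(1-w)f$ for a function $w$ with values in $[0,1]$, and this function is the optimal share of the prior at each time. We estimate it as follows.

1. Set aside $\lfloor\sqrt n\rfloor$ subjects, chosen independently of the data. Let $\tilde\beta$ be their Cox estimate, or zero if it does not exist. Let $\tilde Q(b,h)$ be their average of $e^{x_i^T\tilde\beta}\int_0^{t_i}\{b^Tx_i-h(t)\}^2dH(t)$.

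2. Minimize $\tilde Q$ to within $1/n$ over a fixed countable dense subset of $\{z^Tb=\tau\}\times\mathcal H$, using the $L^1(G)$ norm on $\mathcal H$. Call the result $(\tilde b,\tilde h)$. Let $\tilde f(t)$ be the mean of $\tilde b^Tx_i$ over these subjects at risk at $t$, weighted by $e^{x_i^T\tilde\beta}$, or zero if there are none.

3. Divide $[0,\infty)$ into $\lfloor n^{1/4}\rfloor$ intervals of equal $G$-measure, and let $A$ denote $G$-averaging over these intervals. Let $\tilde w$ be $1-A\tilde h/A\tilde f$, truncated to $[1/n,1-1/n]$. Take $\tilde w=1/2$ where $A\tilde f=0$.

For the remaining subjects, use (2.1) with

$$\sigma_k=S_k(\tilde\beta)\,\frac{\tilde w(t_{k-1})}{1-\tilde w(t_{k-1})}.\tag{3.6}$$

This rule requires only $G$, $\mathcal H$, $z$, $\tau$ and the data.

**Theorem 4:** In the setting of this subsection, with $\Phi$ the standard normal distribution function, the following hold.

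(a) Every sequence of estimators satisfies $\liminf_n\mathcal R_{n,B}(T_n)\ge\Phi(-d)$ for every $B\ge|b^*|$.

(b) With the weights (3.6), $\limsup_n\mathcal R_{n,B}(z^T\hat\beta)\le\Phi(-d)$ for every finite $B$.

(c) The risk of Cox's estimator tends to $\Phi(-d_C)$, where $d_C^2=\tau^2/(z^TI^{-1}z)$. We have $d>d_C$ if and only if the function $\tau z^TI^{-1}\bar x(t)/(z^TI^{-1}z)$ is outside the $L^2(\mu)$ closure of $\mathcal H$.

Cox's estimator therefore needs $d^2/d_C^2$ times as many subjects to match the best use of the spacings.

## 4 A Two-Sample Example

For the band $\mathcal H=\{h:|h(t)|\le\kappa(t)\}$, with $\kappa$ bounded, the minimization over $h$ is pointwise. It gives

$$d^2=\min_{z^Tb=\tau}\Big\{b^TIb+\int(|b^T\bar x|-\kappa)_+^2\,d\mu\Big\},\qquad w=\Big(1-\frac{\kappa}{|f|}\Big)_+ .$$

The prior receives no share at times when $\kappa>|f|$. Huang and Ghosh (2018) valued Polya trees for allowing the prior variance to change over time, and this formula says how it should change.

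Now let $x$ be Bernoulli$(1/2)$, let $\beta_0=0$ and $z=1$, and let censoring be independent of the arm. Take $\kappa$ constant. Then $\bar x=1/2$ and $I=P(\delta=1)/4$, so that

$$\frac{d^2}{d_C^2}=1+\Big(1-\frac{2\kappa}{\tau}\Big)_+^2 .$$

The optimal share corresponds to $\sigma_k=(n-k+1)(\tau/(2\kappa)-1)_+$. Table 1 gives some values.

**Table 1: Exact limits when Cox's estimator has risk 0.05**

| $\kappa/\tau$ | 0 | 1/8 | 1/4 | 3/8 | $\ge1/2$ |
|---|---|---|---|---|---|
| $\sigma_k/(n-k+1)$ | $\infty$ | 3 | 1 | 1/3 | 0 |
| $d^2/d_C^2$ | 2 | 1.56 | 1.25 | 1.06 | 1 |
| Minimax risk | 0.010 | 0.020 | 0.033 | 0.045 | 0.050 |

In this example no method lowers the limiting risk of Cox's estimator unless the log baseline hazard is known to within less than half the tolerance for $\beta$.

## 5 Discussion

The likelihood (2.1) is rich enough to make optimal use of the spacings in the sense of Theorem 4. Its weights must then reflect the accuracy of the guess and the size of the risk set. Weights dictated by depth and the usual continuity condition treat the guess as exact, and Theorem 3 shows that a hyperprior does not correct this.

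We have kept $G$ fixed and excluded ties. Our results do not cover mixtures over $G$ or Polya trees with a fixed partition. Theorem 4 is local and concerns one-sided error probabilities. We do not claim optimality for squared error, or for smoothness and shape restrictions, which are not solid.

## Appendix

### Preliminaries

The letters $c$ and $C$ denote positive constants. They may depend on the model and on a compact set containing $\beta$, but not on $n$ or the weights. Write $q_k=w_k\bar x_k$. On a compact set,

$$S_k\asymp m_k,\qquad w_k\asymp\omega_k,\qquad 1-w_k\asymp1-\omega_k,$$

and $q_k$ and its first two derivatives are $O(\omega_k)$. Removing one subject from the risk set gives

$$|\bar x_{k+1}-\bar x_k|+|\log S_{k+1}-\log S_k|\le C/m_k,\qquad k<n.\tag{A.1}$$

Let $U(\beta)=\sum_k\delta_k(x_k-\bar x_k)$ be the partial likelihood score. Let $M_i$ be the counting process martingale of subject $i$. We use these standard facts for bounded covariates (Andersen and Gill, 1982):

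$$\frac{U(\beta_0)}{\sqrt n}=\frac1{\sqrt n}\sum_i\int(x_i-\bar x)\,dM_i+o_p(1),\qquad -\frac{\nabla U(\beta_0)}n\to I\ \text{ in probability},$$

and $\sqrt n(\hat\beta_C-\beta_0)=I^{-1}U(\beta_0)/\sqrt n+o_p(1)$. The second derivatives of $U$ are $O(n)$.

Define

$$D(\beta)=\sum_kq_k(\beta)\{\delta_{k-1}-S_k(\beta)\Delta_k\},\qquad R_n=1+\log n+\sum_k(\Delta_k+m_k\Delta_k^2).$$

**Lemma 1:** Under (C1) and (C2), $E(m_k\Delta_k)^2\le C$ and $ER_n=O(\log n)$. For all data and all weights,

$$|\nabla\ell(\beta)-U(\beta)-D(\beta)|\le CR_n\tag{A.2}$$

on compact sets. For all $\beta\in\mathbb R^p$, all unit vectors $\xi$ and all $s>0$,

$$\xi^T\nabla\ell(\beta+s\xi)\le\xi^T\nabla\ell(\beta)+KR_n.\tag{A.3}$$

*Proof.* Condition on the covariates, the censoring times and the history up to $t_{k-1}$. On the $\Lambda_0$ scale, the residual failure times of the $m_k$ subjects at risk are independent exponentials with rates at least $c$. By (C2), $\Delta_k$ is at most $K$ times their minimum. This gives the moment bounds.

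With $\psi$ the digamma function,

$$\ell=\sum_k\delta_kx_k^T\beta-\sum_k\delta_{k-1}\log(\sigma_k+S_k)-\sum_k\int_{\sigma_kr_k}^{\sigma_k}\psi(v+S_k)\,dv .$$

Let $\ell_0$ be this expression with $\psi$ replaced by $\log$. It is concave, since $\log(v+S_k(\beta))$ is convex for $v\ge0$. The inequalities $0<\psi'(y)-1/y<1/y^2$ and $S/(v+S)^2\le1/(4v)$ give

$$|\nabla\ell-\nabla\ell_0|\le\frac K4\sum_k\Delta_k$$

on all of $\mathbb R^p$. This proves (A.3).

Substituting $v=\sigma_ke^{-y}$, the gradient of the $k$th integral in $\ell_0$ is

$$S_k\bar x_k\int_0^{\Delta_k}\frac{\sigma_ke^{-y}}{\sigma_ke^{-y}+S_k}\,dy .$$

The integrand equals $w_k$ at zero and has Lipschitz constant $1/4$. So this gradient differs from $q_kS_k\Delta_k$ by at most $Cm_k\Delta_k^2$. Also $\nabla\log(\sigma_k+S_k)=\bar x_k-q_k$. Finally, (A.1) gives $|\sum_k(\delta_k-\delta_{k-1})\bar x_k|\le C(1+\log n)$. Adding the terms proves (A.2). □

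**Lemma 2:** Assume (C1) and (C2), and let $\beta_n\to\beta'$ in probability. Suppose that for each small $\eta>0$ there is a $c>0$ such that, with probability tending to one, $\xi^T\nabla\ell(\beta_n+\eta\xi)\le-cn$ for all unit $\xi$. Then $\hat\beta$, the posterior and its mean converge in probability to $\beta'$.

*Proof.* By (A.3), the outward derivative is at most $-cn/2$ at all distances $s\ge\eta$, with probability tending to one. Thus $\ell$ attains its maximum, and only within distance $\eta$ of $\beta_n$. For $s\ge3\eta$ and $\eta\le s'\le2\eta$,

$$\ell(\beta_n+s\xi)\le\ell(\beta_n+s'\xi)-cn(s-2\eta)/2 .$$

The prior density is bounded above everywhere and bounded below on compact sets. Integration in polar coordinates shows that the posterior integral of $1+|\beta|$ over $\{|\beta-\beta_n|\ge3\eta\}$ is exponentially small. □

Let $D^\circ$ be $D$ with $\delta_{k-1}$ replaced by $\delta_k$. Summation by parts gives

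$$|D-D^\circ|\le C+\sum_{k<n}|q_{k+1}-q_k|.\tag{A.4}$$

Suppose that $\Lambda_0=H$ and that $\sigma_k$ is known at time $t_{k-1}$. Then $D^\circ(\beta_0)$ is the integral, against $\sum_iM_i$, of the predictable process equal to $q_k(\beta_0)$ on $(t_{k-1},t_k]$.

We also need two facts about the two-arm model. Let $\mathcal X=(x_1,\dots,x_n)$ be the labels in order of failure.

**(F1)** Given $\mathcal X$, the variables $E_k=S_k(\beta_0)\Delta_k/\theta$ are independent standard exponentials. This follows from lack of memory and the independence of the value and the index of a minimum of independent exponentials.

**(F2)** On an $\mathcal X$-measurable event of probability tending to one, $\bar x_k(\beta)\ge c$ whenever $m_k\ge\log n$ and $|\beta-\beta_0|\le1$.

To prove (F2), put $\alpha=e^{\beta_0}\le1$. Given the times, the labels are independent. A subject failing at $t$ is treated with odds $\alpha e^{(1-\alpha)\Lambda_0(t)}\ge\alpha$, and hence with probability at least $\alpha/2$. By Hoeffding's inequality, the treated fraction among the last $m$ subjects is below $\alpha/4$ with probability at most $e^{-m\alpha^2/8}$. Now sum over $m\ge\log n$.

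### Proof of Theorem 1 and Corollary 1

(a) On $|\beta-\beta_0|\le1$ we have

$$|D|+|\nabla D|\le C\sum_k\omega_k(1+m_k\Delta_k)=O_p(n\rho_n).\tag{A.5}$$

Therefore

$$\epsilon_n=n^{-1}\Big\{\sup_{|\beta-\beta_0|\le1}|\nabla\ell-U|+KR_n\Big\}=O_p(\rho_n+n^{-1}\log n).$$

For some $c,\eta_0>0$, with probability tending to one, the eigenvalues of $-\nabla U$ exceed $cn$ within distance $\eta_0$ of $\hat\beta_C$. Together with (A.3), this gives

$$\xi^T\nabla\ell(\hat\beta_C+s\xi)\le-cn\min(s,\eta_0)+n\epsilon_n,\qquad s>0.\tag{A.6}$$

If $\rho_n\to0$, it follows that $|\hat\beta-\hat\beta_C|\le\epsilon_n/c$ with probability tending to one. Lemma 2 gives posterior consistency.

If $\sqrt n\rho_n\to0$, then $\sqrt n\epsilon_n\to0$ in probability. So $\ell(\hat\beta_C+y/\sqrt n)-\ell(\hat\beta_C)$ converges to $-y^TIy/2$, uniformly on compact sets. By (A.6) it is at most $C-c|y|$ for all $y$, with probability tending to one. Dominated convergence proves (3.1).

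(b) By (F1), $D(\beta_0)=\sum_kq_k(\beta_0)(\delta_{k-1}-\theta E_k)$. Given $\mathcal X$, its variance is at most $Cn\rho_n$. On the event (F2), its conditional mean is at least

$$(1-\theta)\sum_kq_k(\beta_0)-1\ge cn\rho_n-C\log n .$$

Chebyshev's inequality gives $D(\beta_0)\ge cn\rho_n$ with probability tending to one. Applied to the sum in (A.5), it also gives $|D'|\le Cn\rho_n$ on $|\beta-\beta_0|\le1$ with probability tending to one.

Since $U'\ge-n/4$, at $\beta_1=\hat\beta_C+c_1\rho_n$, with $0<c_1\le1/2$, we obtain

$$\ell'(\beta_1)\ge n\rho_n\{c-c_1/4-C(c_1+|\hat\beta_C-\beta_0|)\}-CR_n .$$

Choose $c_1$ small and recall that $R_n=o_p(n\rho_n)$. Then $\ell'(\beta_1)\ge cn\rho_n/2$ with probability tending to one. Inequality (A.3) extends this bound, with a smaller constant, to all $\beta\le\beta_1$.

(c) Here $w_k(\beta_0)$ is nondecreasing in $k$. By (A.1) and (A.4), $D(\beta_0)=D^\circ(\beta_0)+O(\log n)$. The martingale isometry gives $E|D^\circ(\beta_0)|^2\le Cn\rho_n=o(n)$. By (a), (A.2) and (A.5),

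$$cn|\hat\beta-\hat\beta_C|\le|U(\hat\beta)|\le o_p(\sqrt n)+o_p(n)|\hat\beta-\beta_0| .$$

Since $\hat\beta_C-\beta_0=O_p(n^{-1/2})$, the assertion follows.

For the corollary, sufficiency is part (a). For necessity, use the two-arm model. Suppose that $\rho_n\ge\epsilon$ along a subsequence, and put $\eta=c\epsilon/6$. By (3.2), the posterior probability of $[\beta_0-\eta,\beta_0+\eta]$ is an exponentially small multiple of that of $[\beta_0+2\eta,\beta_0+3\eta]$. So consistency fails.

Suppose instead that $\sqrt n\rho_n\ge\epsilon$ along a subsequence. Then $\ell$ is increasing on $[\hat\beta_C,\hat\beta_C+c\epsilon/\sqrt n]$ with probability tending to one. The posterior gives the right half of this interval at least $1-o_p(1)$ times the mass of the left half. The normal law in (3.1) favours the left half by a fixed margin, so (3.1) fails. □

### Proof of Theorem 2

For a fixed sequence with $\sum_k1/\sigma_k<\infty$, dominated convergence gives $1-\rho_n\le\sum_k\min(1/n,1/\sigma_k)\to0$.

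In general, replacing every $w_k$ by one changes $D$, on a compact set, by at most

$$C\sum_k(1-\omega_k)(1+m_k\Delta_k)\le C\{n(1-\rho_n)\}^{1/2}\Big\{\sum_k(1+m_k\Delta_k)^2\Big\}^{1/2}=o_p(n).$$

Interchanging sums gives $\sum_k\bar x_kS_k\Delta_k=\sum_jx_je^{x_j^T\beta}H(t_j)$. Hence (A.1) and (A.2) yield

$$n^{-1}\nabla\ell(\beta)=n^{-1}\sum_jx_j\{\delta_j-e^{x_j^T\beta}H(t_j)\}+o_p(1).$$

By (C2), $EH(t)<\infty$. The right side therefore converges to $\nabla\Psi$, uniformly on compact sets.

For a unit vector $\xi$, we have $E\{\delta(\xi^Tx)^2\}\ge\xi^TI\xi>0$. As $H(t)>0$ almost surely, $\Psi$ is strictly concave. It tends to $-\infty$ along the ray in direction $\xi$: the exponential term ensures this if $P(\xi^Tx>0)>0$, and the linear term does otherwise. Thus $\beta^*$ exists and is unique, and Lemma 2 applies with $\beta_n=\beta^*$.

In the two-arm model, $\Psi(\beta)=\{\beta-\theta e^{\beta-\beta_0}-\theta\}/2$, which gives the stated value. □

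### Proof of Theorem 3

Let $\bar\ell(\beta)=\log\int L(\beta,\sigma)\,d\nu_n$. Let $\bar w_k$ be the posterior mean of $w_k(\beta)$ given $\beta$ and the data. Throughout, $|\beta-\beta_0|\le1$. Since (A.2) is uniform in the weights,

$$\bar\ell'(\beta)=U(\beta)+\sum_k\bar w_k\bar x_k(\delta_{k-1}-S_k\Delta_k)+O(R_n).\tag{A.7}$$

*Step 1: dependence on one spacing.* We can write (2.2) as

$$L(\beta,\sigma)=e^{\beta\sum_kx_k}\,W\,e^{-\sum_k\phi_k},\qquad W=\prod_{k\ge2}w_k,\qquad \phi_k=\int_{\sigma_kr_k}^{\sigma_k}\{\psi(v+S_k)-\psi(v)\}\,dv .$$

The integral representation of $\psi$ gives, with $v=\sigma_kr_k$,

$$\frac{\partial\phi_k}{\partial\Delta_k}=v\{\psi(v+S_k)-\psi(v)\}=\int_0^1vy^{v-1}\,\frac{1-y^{S_k}}{1-y}\,dy .$$

The ratio in the integrand lies between $1$ and $S_k$. Hence $0\le\phi_k\le Cm_k\Delta_k$, and $\bar\ell$ has Lipschitz constant $Cm_k$ in $\Delta_k$.

If $S_k\ge1$, the ratio is nondecreasing in $y$. The Beta$(v,1)$ law increases stochastically with $v$, so $\partial\phi_k/\partial\Delta_k$ is nondecreasing in $\sigma_k$. Increasing $\Delta_k$ therefore multiplies the posterior of $\sigma$ by a nonincreasing function of $\sigma_k$. Thus $\bar w_k$ is nonincreasing in $\Delta_k$ when $\mathcal X$ and the other spacings are fixed.

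*Step 2: the weights stay large.* By (3.4), $\int W\,d\nu_n\ge e^{-Cn}$ for large $n$. Put $V=n+\sum_km_k\Delta_k$. The posterior mean of $1/W$ is

$$\frac{\int e^{-\sum\phi_k}\,d\nu_n}{\int We^{-\sum\phi_k}\,d\nu_n}\le e^{CV}.$$

The arithmetic–geometric mean inequality and Jensen's inequality give

$$\frac1{n-1}\sum_{k\ge2}\bar w_k\ge e^{-CV/(n-1)} .$$

By (F1), $E(V\mid\mathcal X)\le Cn$. A second use of Jensen's inequality yields $\sum_{k\ge2}E(\bar w_k\mid\mathcal X)\ge cn$.

*Step 3: a positive drift.* Choose $\eta_0\in(0,1]$ with $\theta e^{\eta_0}\le(1+\theta)/2$. For $|\beta-\beta_0|\le\eta_0$, (F1) gives $E(S_k\Delta_k\mid\mathcal X)\le(1+\theta)/2$.

Let $k\ge2$ and $m_k\ge\log n$, so that $S_k\ge1$ for large $n$. Both $\bar w_k$ and $1-S_k\Delta_k$ are nonincreasing in $\Delta_k$. They are therefore nonnegatively correlated given $\mathcal X$ and the other spacings, and

$$E\{\bar w_k(1-S_k\Delta_k)\mid\mathcal X\}\ge\frac{1-\theta}2\,E(\bar w_k\mid\mathcal X).$$

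The remaining $O(\log n)$ terms in (A.7) have bounded conditional means, and $E(R_n\mid\mathcal X)\le C\log n$. Put $F(\beta)=E\{\bar\ell(\beta)\mid\mathcal X\}$. On the event (F2), Step 2 gives $F'(\beta)\ge U(\beta)+cn$ for large $n$.

Now $U(\beta)\ge-O_p(\sqrt n)-n|\beta-\beta_0|/4$. Thus, for some $\eta>0$, with probability tending to one,

$$F'(\beta)\ge cn/2\quad\text{for }|\beta-\beta_0|\le3\eta.\tag{A.8}$$

*Step 4: concentration.* The Efron–Stein (1981) inequality, Step 1 and (F1) give

$$\operatorname{Var}\{\bar\ell(\beta)\mid\mathcal X\}\le C\sum_km_k^2\operatorname{Var}(\Delta_k\mid\mathcal X)\le Cn .$$

By (A.7), both $\bar\ell$ and $F$ have Lipschitz constant $O_p(n)$ in $\beta$. A finite grid argument gives $\sup|\bar\ell-F|=o_p(n)$.

By (A.8), the minimum of $\bar\ell$ on $[\beta_0+2\eta,\beta_0+3\eta]$ exceeds its maximum on $[\beta_0-\eta,\beta_0+\eta]$ by at least $cn\eta/2-o_p(n)$. The theorem follows. □

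### Proof of Theorem 4

Probabilities are taken under $u=0$, $h=0$ unless stated otherwise. For functions of $(x,t)$, define

$$\langle g_1,g_2\rangle=E\int g_1g_2\,Y(t)e^{x^T\beta_0}\,dH(t),\qquad G_n(g_1)=n^{-1/2}\sum_i\int g_1(x_i,t)\,dM_i(t).$$

Then $Q(b,h)=\|b^Tx-h\|^2$, and $G_n(g_1)$ is a normalized sum of independent centred variables with variance $\|g_1\|^2$.

*Step 1: the hardest pair.* By (C3), $Q$ is equivalent to the squared norm of $\mathbb R^p\times L^2(\mu)$. The projection theorem gives a unique minimizer $(b^*,h^*)$, and $d>0$. For all feasible $(b,h)$,

$$Q(b,h)\ge d^2+Q(b-b^*,h-h^*).\tag{A.9}$$

The closure of $\mathcal H$ is stable under multiplication by measurable functions with values in $[0,1]$. Replacing $h^*$ by the pointwise median of $0$, $h^*$ and $f$ thus preserves feasibility and does not increase $Q$. By uniqueness,

$$h^*=\operatorname{med}(0,h^*,f)\quad\mu\text{-almost everywhere}.\tag{A.10}$$

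Put $g=b^{*T}x-h^*$. Optimality in $b$ gives a scalar $\lambda$ such that

$$Ib^*+\int\bar x(f-h^*)\,d\mu=\lambda z,\qquad\text{that is,}\qquad\langle g,u^Tx\rangle=\lambda z^Tu\ \text{ for all }u.\tag{A.11}$$

Optimality in $h$ gives $\langle g,h\rangle\le\langle g,h^*\rangle$ on $\mathcal H$. Also $d^2=\langle g,g\rangle=\lambda\tau-\langle g,h^*\rangle$. Since $\mathcal H$ is symmetric,

$$|\langle g,h\rangle|\le\lambda\tau-d^2,\qquad h\in\mathcal H.\tag{A.12}$$

In particular, $\lambda>0$.

*Step 2: the lower bound.* Let $u_n$ be bounded, $h_n\in\mathcal H$, and $g_n=u_n^Tx+h_n$. The hazard is multiplied by $e^{g_n/\sqrt n}$, and the $g_n$ are uniformly bounded. Expanding the exponential gives

$$\log\frac{dP_{n,u_n,h_n}}{dP_{n,0,0}}=G_n(g_n)-\tfrac12\|g_n\|^2+o_p(1).\tag{A.13}$$

The observed $H(t_i)$ have exponential tails, so Lindeberg's condition holds. These alternatives are therefore contiguous.

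Fix $h\in\mathcal H$, and let $P_\pm$ correspond to the parameters $\pm(b^*,-h)$. Under $P_\pm$ the target is $z^T\beta_0\pm\tau/\sqrt n$. For $B\ge|b^*|$,

$$2\mathcal R_{n,B}(T_n)\ge P_+(T_n\le z^T\beta_0)+P_-(T_n\ge z^T\beta_0)\ge\int\min(dP_+,dP_-).$$

Put $d_h^2=Q(b^*,h)$ and let $Z$ be standard normal. By (A.13), the lower limit of the right side is at least

$$E\exp(-d_h|Z|-d_h^2/2)=2\Phi(-d_h).$$

Letting $h\to h^*$ proves (a).

*Step 3: the estimated share.* The estimate $\tilde\beta$ is consistent. For $j=0,1,2$, the averages of $Y_i(t)x_i^{\otimes j}e^{x_i^T\tilde\beta}$ over the subjects set aside converge to $s^{(j)}$ in $L^1(dH)$, in probability. This follows from the law of large numbers and dominated convergence. Hence

$$|\tilde Q(b,h)-Q(b,h)|\le o_p(1)(1+|b|^2)$$

uniformly in $b$ and $h\in\mathcal H$. As $Q(b,h)\ge c|b|^2$, we get $\tilde b=O_p(1)$ and $Q(\tilde b,\tilde h)\to d^2$. By (A.9), $\tilde b\to b^*$ and $\tilde h\to h^*$ in $L^2(\mu)$. Also $\tilde f\to f$ in $L^2(\mu)$. All these limits are in probability.

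The same limits hold for $A\tilde h$ and $A\tilde f$. Indeed, the functions are bounded in probability, and $\mu$ is equivalent to $G$ on the interval $\{s^{(0)}>0\}$. The operators $A$ are contractions of $L^1(G)$ converging strongly to the identity, and at most one cell straddles the end of that interval.

By construction, $(1-\tilde w)A\tilde f$ is uniformly within $O_p(1/n)$ of $\operatorname{med}(0,A\tilde h,A\tilde f)$. The median is Lipschitz, so (A.10) gives

$$(1-\tilde w)f\to h^*\quad\text{in }L^2(\mu),\text{ in probability}.\tag{A.14}$$

We now condition on the subjects set aside. By passing to almost surely convergent subsequences, we may treat $\tilde\beta$ and $\tilde w$ as nonrandom, with $\tilde\beta\to\beta_0$ and (A.14) holding. Omitting $\lfloor\sqrt n\rfloor$ subjects changes the normalized sums below by $o_p(1)$, so we continue to write $n$ for the sample size.

*Step 4: expansion of the score.* By (3.6),

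$$\operatorname{logit}w_k(\beta)=\operatorname{logit}\tilde w(t_{k-1})+\log S_k(\tilde\beta)-\log S_k(\beta).\tag{A.15}$$

The function $\tilde w$ has at most $n^{1/4}$ jumps. Thus (A.1) and (A.4) give $|D-D^\circ|\le Cn^{1/4}$ on compact sets.

The second derivatives of $D^\circ$ are $O_p(n)$ on compact sets. At $\beta_0$,

$$\nabla D^\circ=\sum_k\nabla q_k\,(\delta_k-S_k\Delta_k)-\sum_kw_k\bar x_k\bar x_k^TS_k\Delta_k .$$

The first sum is a martingale integral with bounded integrand, and so is $O_p(\sqrt n)$.

Next we show that, with all terms evaluated at $\beta_0$,

$$\frac1n\sum_kS_k\int_{t_{k-1}}^{t_k}\big\{|w_k-\tilde w(t)|^2+|\bar x_k-\bar x(t)|^2\big\}\,dH(t)\to0\quad\text{in mean}.\tag{A.16}$$

For the second term, use the law of large numbers at each $t$ and dominated convergence, with a constant multiple of $s^{(0)}(t)$ as the bound. For the first, (A.15) gives $|w_k-\tilde w(t_{k-1})|\le C|\tilde\beta-\beta_0|$. Moreover, $\tilde w$ is constant on all but at most $n^{1/4}$ spacings. By the Cauchy–Schwarz inequality, these contribute at most $Cn^{-1}(n^{1/4}\sum_km_k^2\Delta_k^2)^{1/2}$, whose mean tends to zero.

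By (A.16) and the martingale isometry, $n^{-1/2}D^\circ(\beta_0)=G_n(\tilde w\bar x)+o_p(1)$. By (A.16) and the law of large numbers, $n^{-1}\nabla D^\circ(\beta_0)=-\int\tilde w\bar x\bar x^Td\mu+o_p(1)$. Combining these with (A.2) and the expansion of $U$, we obtain, uniformly for bounded $y$,

$$n^{-1/2}\nabla\ell(\beta_0+y/\sqrt n)=Z_n-J_ny+o_p(1),$$

where

$$Z_n=G_n\{x-(1-\tilde w)\bar x\},\qquad J_n=I+\int\tilde w\,\bar x\bar x^T\,d\mu .$$

Here $Z_n=O_p(1)$, and $J_n-I$ is nonnegative definite. On the sphere of any fixed radius around $y=J_n^{-1}Z_n$, the outward derivative is therefore bounded above by a negative constant, with probability tending to one. By (A.3), it stays negative beyond that sphere. Hence

$$\sqrt n(\hat\beta-\beta_0)=J_n^{-1}Z_n+o_p(1).$$

By (A.11) and (A.14), $J_nb^*\to\lambda z$ and $b^{*T}Z_n=G_n(g)+o_p(1)$. Consequently

$$\lambda\sqrt n\,z^T(\hat\beta-\beta_0)=G_n(g)+o_p(1).\tag{A.17}$$

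*Step 5: the risk.* Take any sequence with $|u_n|\le B$ and $h_n\in\mathcal H$. Pass to a subsequence along which $u_n$, $\|g_n\|$ and $\langle g,h_n\rangle$ converge, the last to a limit $s$. Apply Le Cam's third lemma (van der Vaart, 1998, Chapter 6) to (A.13) and (A.17), and use (A.11). Under $P_{n,u_n,h_n}$, with $\beta=\beta_0+u_n/\sqrt n$,

$$\lambda\sqrt n\,(z^T\hat\beta-z^T\beta)\Rightarrow N(s,d^2).$$

By (A.12), each of the two error probabilities has a limit of at most

$$\Phi\{(|s|-\lambda\tau)/d\}\le\Phi(-d).$$

The sequence was arbitrary, so (b) follows.

Finally, $\langle x-\bar x,\,u^Tx+h\rangle=Iu$. The same lemma shows that $\sqrt n(\hat\beta_C-\beta)\Rightarrow N(0,I^{-1})$ under all these alternatives, which gives the risk $\Phi(-d_C)$. The minimum of $b^TIb$ subject to $z^Tb=\tau$ is $d_C^2$, and it is attained only at $b_C=\tau I^{-1}z/(z^TI^{-1}z)$. By (3.5), $d=d_C$ exactly when $b_C^T\bar x$ lies in the closure of $\mathcal H$. This proves (c). □
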